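# Relay Isotonic Survival Regression: Optimal Rates without a Correct Survival or Censoring Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isotonic regression can turn the risk score of a Deep Cox model into calibrated survival curves. Jain, Zhang and Bates proved that their doubly robust version of this procedure is consistent when the score orders individuals correctly and either the survival or the censoring model is consistent. We give finite-sample bounds for their estimator, simultaneously over a time grid of any polynomial size. We then modify it by completing censored observations with a relay through neighbours in the risk ordering. The new estimator has no tuning parameter and attains the minimax uniform rate for unknown Hölder smoothness, even when both models are wrong. Earlier isotonic estimators for censored data reach this rate only under hazard rate ordering or with known smoothness. If the ordering itself is wrong, one accurate model still gives threshold calibration at the cube-root rate after rounding.

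## 1 Introduction

A survival model is usually asked to do two things: rank individuals by risk, and report the probability that each remains event-free at a given time. Cox models and their neural extensions [3, 10] are fitted with the first task in mind, and their probabilities can be unreliable. Right-censoring makes them hard to correct, because the outcome needed for recalibration is often missing.

Jain, Zhang and Bates [9] address this with doubly robust isotonic survival regression (DR-ISR). The method builds pseudo-outcomes from a survival model and a censoring model, and projects them onto the functions that are monotone in time and risk. Their main theorem gives consistency when the risk ordering is correct and one of the two models is consistent. A companion theorem shows that the limit is calibrated even if the ordering is wrong. Neither result gives a rate, and both need a consistent model.

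Bladt, Henzi, van den Heuvel and Ziegel [1] have since obtained minimax uniform rates for isotonic estimators built on the Kaplan–Meier estimator. Their first estimator requires ordered hazard rates. Their second requires only stochastic ordering, but its rate is proved for a bucketed version tuned to known smoothness. Neither corrects for censoring that depends on prognostic covariates missed by the score.

**Our contributions.** (i) We prove a finite-sample uniform bound for DR-ISR in which the size of the time grid enters only through a logarithm. (ii) We introduce relay isotonic survival regression (RL-ISR), which needs neither model to be consistent. It attains the minimax rate $(\log n/n)^{\alpha/(2\alpha+1)}$ under stochastic ordering alone, without knowledge of $\alpha$. (iii) For both estimators, we prove finite-sample accuracy and calibration bounds at every grid time, with no ordering or smoothness assumption.

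## 2 Preliminaries

**Survival analysis.** An individual has covariates $X$, event time $T>0$ and censoring time $C>0$. We see $X$, $Y=\min(T,C)$ and $\delta=\mathbf 1[T\le C]$. Write $S_0(t\mid x)=\mathbb P(T>t\mid X=x)$ and $G_0(t\mid x)=\mathbb P(C>t\mid X=x)$. These functions may have jumps. We work up to a horizon $\tau$.

**Initial models.** A training set supplies a risk score $r$, survival functions $\widehat S$ and $\widehat G$ for the event and censoring times, and a grid $\mathcal T=\{t_1<\dots<t_K\}\subset(0,\tau]$. We condition on the training set throughout. The calibration set consists of $n\ge2$ further i.i.d. observations, indexed so that the risks $R_i=r(X_i)$ increase. We put
$$R=r(X),\qquad \theta(t,r)=\mathbb P(T>t\mid R=r).$$

**Calibration.** For a fixed function $g$ of the risk, the Brier score and threshold calibration error at time $t$ are
$$\mathrm{BS}_t(g)=\mathbb E\big(g(R)-\mathbf 1[T>t]\big)^2,\qquad \mathrm{Cal}_t(g)^2=\mathbb E\big(\mathbb P(T>t\mid g(R))-g(R)\big)^2 .$$
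When $g$ is fitted, these expectations are over a new individual only.

## 3 Distributional regression with relayed outcomes

### 3.1 Doubly robust isotonic survival regression (DR-ISR)

Let $w_i(u)=1/\widehat G(u\mid X_i)$. Let $q_i(u,t)\in[0,1]$ be a guess at the probability that individual $i$ survives past $t$, given survival past $u\le t$. Define the pseudo-outcome
$$Z_i(t)=w_i(t)\mathbf 1[Y_i>t]+(1-\delta_i)\mathbf 1[Y_i\le t]\,w_i(Y_i-)\,q_i(Y_i,t)-\int_{(0,t]}\mathbf 1[Y_i>u]\,q_i(u,t)\,dw_i(u).\tag{1}$$
This is the doubly robust censoring transformation of [15, 17]. The choice $q_i(u,t)=\widehat S(t\mid X_i)/\widehat S(u\mid X_i)$ gives the pseudo-outcome of [9], in its censoring martingale form and with left limits at jumps. The estimator is
$$\hat f\in\arg\min_f\ \sum_{t\in\mathcal T}\sum_{i=1}^n\big(f(t,R_i)-Z_i(t)\big)^2,\tag{2}$$
where $f$ ranges over $[0,1]$-valued functions that are non-increasing in both arguments. Any such interpolation between the observed risks is allowed.

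### 3.2 Relay isotonic survival regression (RL-ISR)

The pseudo-outcome is linear in $q_i$, so a noisy but nearly unbiased guess is enough. We obtain one from the individuals ranked just after $i$.

**Relay construction.** Starting at time $u$, follow the next individual in the ordering who is still under observation. If that individual has an event, report its time. If they are censored, pass on to the next individual still under observation at the censoring time. Formally, $D_{n+1}(u)=\infty$ and
$$D_j(u)=\begin{cases}D_{j+1}(u)&\text{if } Y_j\le u,\\ Y_j&\text{if } Y_j>u,\ \delta_j=1,\\ D_{j+1}(Y_j)&\text{if } Y_j>u,\ \delta_j=0.\end{cases}\tag{3}$$
RL-ISR is the estimator (2) computed from (1) with
$$q_i(u,t)=\mathbf 1[D_{i+1}(u)>t].$$
There is no bandwidth, bucket size or number of neighbours to choose.

**No censoring model.** The choice $\widehat G\equiv1$ is allowed, and gives $Z_i(t)=\mathbf 1[D_i(0)>t]$. These indicators decrease in $t$, and one-dimensional isotonic regression preserves pointwise order. The separate fits at each time therefore solve (2) for every grid. In this case RL-ISR is isotonic distributional regression [7] of the completed times $D_i(0)$, and it is defined for all $t\le\tau$.

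## 4 Theoretical Guarantees

We first bound the bias of the pseudo-outcomes (Theorem 1). Our main result is a uniform error bound under a correct ordering (Theorem 2). We then drop the ordering assumption (Theorem 3) and show that the uniform rate is optimal (Theorem 4). Proofs are in Appendix A.

The two structural assumptions are those of [9].

- **A1.** $T\perp\!\!\!\perp C\mid X$.
- **A2.** $S_0(t\mid x)=\theta(t,r(x))$, and $\theta$ is non-increasing in $r$.

We also use two regularity conditions, both implied by those of [9] after rescaling the score.

- **S1.** For some $\gamma\in(0,1/2]$ and all $x$, we have $S_0(\tau\mid x)G_0(\tau\mid x)\ge\gamma$ and $\widehat G(\tau\mid x)\ge\gamma$. For DR-ISR, also $\widehat S(\tau\mid x)>0$.
- **S2.** $R$ is uniform on $[0,1]$.

Condition S2 is a normalization. A score with a continuous distribution can be replaced by its probability integral transform without changing the fitted values.

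Fix $\eta\in(0,1/2)$ and put $\ell=\log(nK/\eta)$. The symbol $\lesssim$ hides constants that depend only on $\gamma$. For a vector $v$, let $\|v\|_n^2=n^{-1}\sum_i v_i^2$. Write $S_i=S_0(\cdot\mid X_i)$ and $G_i=G_0(\cdot\mid X_i)$. With $\|\cdot\|_\infty$ taken over $[0,\tau]$, define
$$\varepsilon_i^S=\|\widehat S(\cdot\mid X_i)-S_i\|_\infty,\qquad \varepsilon_i^G=\|\widehat G(\cdot\mid X_i)-G_i\|_\infty,\qquad d_i=\|S_{i+1}-S_i\|_\infty,$$
with $d_n=1$. The bias of the $i$th pseudo-outcome is
$$\beta_i=\sup_{t\le\tau}\big|\mathbb E[Z_i(t)\mid X_1,\dots,X_n]-S_i(t)\big|.$$

**Theorem 1 (Pseudo-outcome Robustness).** *Assume A1, S1 and S2. The total variation $V_i$ of $G_iw_i$ on $[0,\tau]$ is at most $2/\gamma$, and*
$$\beta_i\le\min\Big\{\frac{2\varepsilon_i^G}{\gamma^2},\ \frac{2V_i\,m_i}{\gamma}\Big\},\qquad m_i=\begin{cases}\varepsilon_i^S&\text{for DR-ISR},\\ \sum_{j=i}^n(1-\gamma)^{j-i}d_j&\text{for RL-ISR}.\end{cases}$$
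*If $\widehat S$ is a Cox model whose risk is an increasing function of $r$, and $\widehat S(\tau\mid x)\ge\gamma$ for all $x$, then RL-ISR satisfies*
$$\|\beta\|_n\lesssim\min\big\{\|\varepsilon^G\|_n,\ \|\varepsilon^S\|_n+n^{-1/2},\ \|d\|_n\big\}.\tag{4}$$

The DR-ISR case is a form of [9, Theorem 1]. By (4), RL-ISR keeps both of the protections that DR-ISR has when it is applied to a Deep Cox model. It also gains a third, which requires only that neighbours in the ordering have similar true survival curves.

For the main theorem, define the modulus of continuity
$$\omega(h)=\sup\{|\theta(t,r)-\theta(t,r')|:\ t\le\tau,\ |r-r'|\le h\}.$$
Let $B(h)$ be the largest average of the $\beta_i$ over a run of at least $nh/2$ consecutive indices. For a constant $\kappa$, put
$$h_0=\kappa\ell/n,\qquad \Delta(h)=\kappa\sqrt{\ell/(nh)},$$
and take $n$ large enough that $h_0\le1/2$.

Isotonic estimators spike at the ends of the design [22]. For example, without censoring, the fit at $R_1$ equals one whenever that individual survives. The supremum in [9, Theorem 2] must therefore be read over compact sets of interior risks. To cover all risks we use the caps
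$$f^+(t)=\sup_{h_0\le h\le1/2}\{\hat f(t,h)-\Delta(h)\},\qquad f^-(t)=\inf_{h_0\le h\le1/2}\{\hat f(t,1-h)+\Delta(h)\},$$
in the spirit of Lepski's method [13]. Let $\tilde f$ be $\max\{f^-,\min\{\hat f,f^+\}\}$ truncated to $[0,1]$. It is still non-increasing in time and risk.

**Theorem 2 (Uniform Rates without Correct Models).** *Assume A1, A2, S1 and S2. There is $\kappa=\kappa(\gamma)$ such that, with probability at least $1-\eta$, the following hold for all $t\in\mathcal T$ and all $h\in[h_0,1/2]$.*

*(a) For both estimators and all $r\in[h,1-h]$,*
$$\theta(t,r+h)-\Delta(h)-B(h)\ \le\ \hat f(t,r)\ \le\ \theta(t,r-h)+\Delta(h)+B(h).$$

*(b) For RL-ISR, whatever the error of $\widehat G$, part (a) holds with $\kappa\,\omega(h_0)$ in place of $B(h)$. In particular,*
$$\sup_{r\in[h,1-h]}|\hat f(t,r)-\theta(t,r)|\lesssim\omega(h)+\sqrt{\ell/(nh)}.$$

*(c) The capped RL-ISR estimator $\tilde f$ obeys the last bound with the supremum over all $r\in[0,1]$.*

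*For RL-ISR with $\widehat G\equiv1$, these statements hold simultaneously for all $t\in[0,\tau]$, with $\ell=\log(n/\eta)$.*

Part (a) contains the consistency theorem of [9]. Indeed, $B(h)\le2\|\beta\|_n/h$, and if either model is consistent at each $x$, this tends to zero in probability by Theorem 1 and bounded convergence. Parts (b) and (c) remove the hypothesis on the models. They give consistency whenever $\theta$ is continuous and $\log K=o(n)$.

If $\omega(h)\le Hh^\alpha$ with $\alpha\in(0,1]$, take $h=(\ell/n)^{1/(2\alpha+1)}$ in (c). For all large $n$,
$$\max_{t\in\mathcal T}\ \sup_{x}\big|\tilde f(t,r(x))-S_0(t\mid x)\big|\lesssim(1+H)\,(\ell/n)^{\alpha/(2\alpha+1)}.\tag{5}$$
With $\eta=1/n$ and $K$ polynomial in $n$, we have $\ell\asymp\log n$. The uncapped estimator has the same rate on $[h,1-h]$. Neither estimator uses $h$, $\alpha$ or $H$. By part (a), DR-ISR also attains this rate on $[h,1-h]$ when one of its two models has uniform error of this order.

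We now drop A2. Let $\theta_t^*$ be the $L_2[0,1]$ projection of $\theta(t,\cdot)$ onto the non-increasing functions. This is the calibrated limit found in [9, Theorem 3]. Write $\hat f_t=\hat f(t,\cdot)$, and let $\bar f_t=\lfloor N\hat f_t\rfloor/N$ with $N=\lceil(n/\ell)^{1/3}\rceil$. Rounding preserves monotonicity in time and risk.

**Theorem 3 (Finite-sample Calibration under Risk Misspecification).** *Assume A1, S1 and S2. For either estimator, with probability at least $1-\eta$, for all $t\in\mathcal T$,*
$$\|\hat f_t-\theta_t^*\|_{L_2}^2\le\mathrm{BS}_t(\hat f_t)-\mathrm{BS}_t(\theta_t^*)\lesssim(\ell/n)^{2/3}+\|\beta\|_n^2,$$
$$\mathrm{Cal}_t(\bar f_t)\lesssim(\ell/n)^{1/3}+\|\beta\|_n .$$

The first bound also shows that recalibration raises the Brier score of the initial Cox model by at most its right-hand side, since that model is monotone in the risk.

**Theorem 4 (Optimality).** *Fix $\alpha\in(0,1]$, $H>0$ and $t\in(0,\tau]$. There is $c>0$ such that, for all large $n$ and every estimator $f$, some distribution satisfying A1, A2, S1, S2 and $\omega(h)\le Hh^\alpha$ has*
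$$\mathbb P\Big(\sup_{r\in[1/4,3/4]}|f(t,r)-\theta(t,r)|\ge c\,(\log n/n)^{\alpha/(2\alpha+1)}\Big)\ge\frac12 .$$
*This remains true when $G_0$ is known.*

Theorem 4 follows from a classical testing argument. We include it to confirm that monotonicity does not remove the logarithm in (5).

## 5 Related Work

**Isotonic estimation under censoring.** The closest results are [9] and [1], compared in Table 1. Under A1 and A2, $T$ and $C$ are independent given $R$, so the S-IDR estimator of [1] already gives consistency without initial models. Theorem 2 adds the optimal rate for unknown smoothness under stochastic ordering, in finite samples and up to the boundary. Theorem 3 protects the same estimator when A2 fails. In [1] it is conjectured that unmodified S-IDR attains the optimal rate. We reach that rate with a different estimator and do not settle the conjecture. Kernel Kaplan–Meier estimators [4] also have uniform rates, but need a bandwidth and do not enforce the ordering.

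*Table 1: Guarantees for isotonic survival estimators.*

| Method | Ordering | Accurate model needed under the ordering | Minimax uniform rate | Corrects censoring beyond the score |
|---|---|---|---|---|
| DR-ISR, as analysed in [9] | stochastic | yes | no rate | in the limit |
| Plain survival IDR [1] | hazard rate | no | unknown $\alpha$ | no |
| S-IDR [1] | stochastic | no | known $\alpha$ | no |
| DR-ISR, this paper | stochastic | yes | unknown $\alpha$ | finite sample |
| **RL-ISR** | stochastic | no | unknown $\alpha$ | finite sample |

**Imputation from the risk set.** Replacing a censored individual by others still at risk goes back to Efron [5]. Taylor, Murray and Hsu [18] developed it as an imputation method, and Hsu et al. [8] used neighbours defined by risk scores. The relay (3) is a one-sided, sequential version of this idea. The one-sided form gives the contraction that controls its bias and the martingale structure that controls its noise.

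**Isotonic regression and calibration.** Our use of averages over intervals follows the uncensored, one-dimensional analyses of [14, 23]. Those arguments do not apply directly to (2), because the pseudo-outcomes need not be monotone in time and the fits at different times are coupled. Bounds for isotonic matrices [2] concern average loss under independent noise. Lemmas 1 and 3 below handle the coupling under arbitrary dependence across time.

For a single outcome, van der Laan et al. [20] prove doubly robust cube-root calibration under a bounded variation condition. Rossellini et al. [16] obtain $n^{-1/6}\sqrt{\log n}$ for unrounded binary isotonic regression without assumptions. Discretizing a forecast to control its calibration error is an established device [12].

## 6 Discussion

With a correct risk ordering, survival curves can be estimated at the optimal uniform rate with neither initial model correct and no knowledge of the smoothness. With an incorrect ordering, the same estimator is calibrated as long as the censoring model or the Cox model is accurate.

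**Limitations.** Unless $\widehat G\equiv1$, the grid must be chosen independently of the calibration data. The calibration bound is for the rounded forecast, and the caps require a value of $\gamma$. RL-ISR does not use $\widehat S$, so when A2 fails it cannot benefit from an accurate survival model that is unrelated to the score. DR-ISR can, and Theorem 3 covers it. We have not optimized constants or run experiments.

## References

1. M. Bladt, A. Henzi, B. van den Heuvel, J. Ziegel. Survival isotonic distributional regression. arXiv:2608.02914, 2026.
2. S. Chatterjee, A. Guntuboyina, B. Sen. On matrix estimation under monotonicity constraints. *Bernoulli*, 2018.
3. D. R. Cox. Regression models and life-tables. *JRSS B*, 1972.
4. D. Dabrowska. Uniform consistency of the kernel conditional Kaplan–Meier estimate. *Ann. Statist.*, 1989.
5. B. Efron. The two sample problem with censored data. *Fifth Berkeley Symposium*, 1967.
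6. W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
7. A. Henzi, J. Ziegel, T. Gneiting. Isotonic distributional regression. *JRSS B*, 2021.
8. C.-H. Hsu, J. Taylor, S. Murray, D. Commenges. Survival analysis using auxiliary variables via non-parametric multiple imputation. *Stat. Med.*, 2006.
9. A. Jain, K. Zhang, S. Bates. Isotonic survival regression: calibrated survival distributions from Deep Cox models. arXiv:2605.16571, 2026.
10. J. Katzman et al. DeepSurv. *BMC Med. Res. Methodol.*, 2018.
11. L. Kontorovich, K. Ramanan. Concentration inequalities for dependent random variables via the martingale method. *Ann. Probab.*, 2008.
12. A. Kumar, P. Liang, T. Ma. Verified uncertainty calibration. *NeurIPS*, 2019.
13. O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1990.
14. A. Mösching, L. Dümbgen. Monotone least squares and isotonic quantiles. *Electron. J. Stat.*, 2020.
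15. J. Robins, A. Rotnitzky. Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology*, 1992.
16. R. Rossellini, R. F. Barber, Z. Ren, J. Soloff. An analysis of binary isotonic regression: degrees of freedom and implications for calibration. arXiv:2607.27301, 2026.
17. D. Rubin, M. van der Laan. A doubly robust censoring unbiased transformation. *Int. J. Biostat.*, 2007.
18. J. Taylor, S. Murray, C.-H. Hsu. Survival estimation and testing via multiple imputation. *Statist. Probab. Lett.*, 2002.
19. A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
20. L. van der Laan, E. Ulloa-Pérez, M. Carone, A. Luedtke. Causal isotonic calibration for heterogeneous treatment effects. *ICML*, 2023.
21. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
22. M. Woodroofe, J. Sun. A penalized maximum likelihood estimate of $f(0+)$ when $f$ is non-increasing. *Statist. Sinica*, 1993.
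23. F. Yang, R. F. Barber. Contraction and uniform convergence of isotonic regression. *Electron. J. Stat.*, 2019.

## Appendix A. Proofs

Until the end of Lemma 4 we condition on $X_1,\dots,X_n$. The pairs $O_j=(Y_j,\delta_j)$ are then independent, and $\mathbb P(Y_j>\tau)\ge\gamma$. At most one of the first two terms in (1) is nonzero, and each of the three terms lies in $[0,1/\gamma]$. Hence
$$|Z_j(t)|\le1/\gamma.\tag{6}$$

### A.1 Proof of Theorem 1

Fix $i$ and $t\le\tau$. For $u\in[0,t]$, put $p(u)=\mathbb E\,q_i(u,t)$, $g_j(u)=S_j(t)/S_j(u)$ and $\rho=G_iw_i$.

**Step 1: A bias identity.** For both estimators, $q_i$ is independent of $O_i$. By A1,
$$\mathbb EZ_i(t)=S_i(t)\rho(t)-\int_{(0,t]}p(u)S_i(u)\,\{w_i(u-)\,dG_i(u)+G_i(u)\,dw_i(u)\}.$$
The measure in braces is $d\rho$, and its total variation is at most $2/\gamma$. Since $\rho(0)=1$,
$$\mathbb EZ_i(t)-S_i(t)=\int_{(0,t]}e(u)\,d\rho(u),\qquad e(u)=S_i(t)-p(u)S_i(u).\tag{7}$$
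As $e=S_i\,(g_i-p)$, the bias at $t$ is at most $V_i\sup_{u\le t}|p(u)-g_i(u)|$ in absolute value.

**Step 2: The censoring bound.** The function $p$ is right-continuous, $p(t)=1$, and its total variation is at most $1/\gamma$. For DR-ISR this is clear, as $p$ is monotone. For RL-ISR, $D_{i+1}(t)>t$ always. Moreover, $q_i(\cdot,t)$ is a right-continuous indicator that can jump only at the times $Y_j$ of those $j>i$ that precede the first later index with $Y_j>t$. The expected number of such $j$ is at most $\sum_{k\ge1}(1-\gamma)^k\le1/\gamma$.

Thus $e(t)=0$ and $e$ has total variation at most $2/\gamma$. Integrating (7) by parts gives
$$\mathbb EZ_i(t)-S_i(t)=-\int_{(0,t]}(\rho(u-)-1)\,de(u).$$
Since $|\rho-1|\le\varepsilon_i^G/\gamma$, we get $\beta_i\le2\varepsilon_i^G/\gamma^2$.

**Step 3: The survival model bound.** For any survival function $S$ that is positive at $t$,
$$\Big|\frac{S(t)}{S(u)}-g_i(u)\Big|=\frac1{S_i(u)}\Big|\frac{S(t)}{S(u)}\big(S_i(u)-S(u)\big)+S(t)-S_i(t)\Big|\le\frac2\gamma\|S-S_i\|_\infty.\tag{8}$$
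Taking $S=\widehat S(\cdot\mid X_i)$ and using Step 1 settles the DR-ISR case.

**Step 4: The relay is a contraction.** Let $p_j(u)=\mathbb P(D_j(u)>t)$, so that $p=p_{i+1}$. By (3) and independence, $p_j=\mathcal A_jp_{j+1}$, where
$$(\mathcal A_j\phi)(u)=\mathbb P(Y_j\le u)\,\phi(u)+\mathbb P(Y_j>t)+\mathbb E\big[\phi(Y_j)\mathbf 1[u<Y_j\le t,\ \delta_j=0]\big].$$
In the supremum norm on $[0,t]$, this map is a contraction with factor at most $\mathbb P(Y_j\le t)\le1-\gamma$. Its fixed point is $g_j$, whatever the censoring distribution, because
$$(\mathcal A_jg_j)(u)=\big(1-S_j(u)G_j(u)\big)g_j(u)+S_j(t)G_j(t)+S_j(t)\big(G_j(u)-G_j(t)\big)=g_j(u).$$
Put $a_i=\sup_{u\le t}|p_{i+1}(u)-g_i(u)|$. Then $a_n\le1$. For $i<n$, the contraction and (8) give
$$a_i\le\sup_{u\le t}|g_{i+1}-g_i|+\sup_{u\le t}|\mathcal A_{i+1}p_{i+2}-\mathcal A_{i+1}g_{i+1}|\le\frac{2d_i}\gamma+(1-\gamma)a_{i+1}.$$
Hence $a_i\le2m_i/\gamma$, and Step 1 settles the RL-ISR case.

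**Step 5: Proof of (4).** Young's convolution inequality gives $\|m\|_n\le\|d\|_n/\gamma$. It remains to bound $\|d\|_n$. For a Cox model and $j<n$,
$$\hat d_j:=\|\widehat S(\cdot\mid X_j)-\widehat S(\cdot\mid X_{j+1})\|_\infty\le\log\widehat S(\tau\mid X_j)-\log\widehat S(\tau\mid X_{j+1}).$$
So $\sum_j\hat d_j^2\le\sum_j\hat d_j\le\log(1/\gamma)$. Since $d_j\le\varepsilon_j^S+\varepsilon_{j+1}^S+\hat d_j$, we obtain $\|d\|_n\lesssim\|\varepsilon^S\|_n+n^{-1/2}$. ∎

### A.2 Proof of Theorem 2

The proof has four parts. (i) We bound the two-dimensional fit by averages along monotone paths. (ii) We control the noise along all such paths. (iii) We deduce an inequality for every interval of ranks. (iv) We apply that inequality under A2. The first three parts do not use A2.

#### A.2.1 Reduction to monotone paths

Write $f_{m,j}=\hat f(t_m,R_j)$. At time $t_m$, call $b$ a *right end* if $b=n$ or $f_{m,b}>f_{m,b+1}$. Call $a$ a *left end* if $a=1$ or $f_{m,a-1}>f_{m,a}$. Define the forward and backward averages
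$$Z^+_{m,j}(k)=\frac1k\sum_{l=m}^{m+k-1}Z_j(t_l),\qquad Z^-_{m,j}(k)=\frac1k\sum_{l=m-k+1}^{m}Z_j(t_l),$$
for those $k\ge1$ for which the times lie in the grid.

**Lemma 1.** *Let $a\le b$ and $L=b-a+1$. If $b$ is a right end and $f_{m,b}>0$, there are $k_a\ge\dots\ge k_b$ with*
$$f_{m,b}\le\frac1L\sum_{j=a}^bZ^+_{m,j}(k_j).$$
*If $a$ is a left end and $f_{m,a}<1$, there are $k_a\le\dots\le k_b$ with $f_{m,a}\ge L^{-1}\sum_{j=a}^bZ^-_{m,j}(k_j)$.*

*Proof.* Let $c=f_{m,b}$. For $a\le s\le b$, consider
$$U_s=\{(l,j):\ l\ge m,\ j\ge s,\ f_{l,j}\ge c\}.$$
Lowering $f$ slightly on $U_s$ keeps it feasible. Indeed, $c>0$, and any point outside $U_s$ that is coordinatewise larger than a point of $U_s$ has value below $c$. Optimality in (2) gives $\sum_{U_s}(Z_j(t_l)-f_{l,j})\ge0$. Hence $Q_s:=\sum_{U_s}(Z_j(t_l)-c)\ge0$.

Since $b$ is a right end, $U_s$ has no point with $j>b$. For $s\le j\le b$ it contains exactly the times $l=m,\dots,m+k_j-1$, where $k_j=\#\{l\ge m:f_{l,j}\ge c\}$. The $k_j$ are positive and non-increasing, and
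$$Q_s=\sum_{j=s}^bk_j\big(Z^+_{m,j}(k_j)-c\big).$$
Summation by parts yields
$$\sum_{j=a}^b\big(Z^+_{m,j}(k_j)-c\big)=\frac{Q_a}{k_a}+\sum_{s=a+1}^b\Big(\frac1{k_s}-\frac1{k_{s-1}}\Big)Q_s\ge0 .$$
The second claim follows by reversing both orders and replacing $(f,Z)$ with $(1-f,1-Z)$. ∎

#### A.2.2 Concentration along paths

The relayed pseudo-outcomes are dependent across individuals. We handle this by the martingale method, as in [11].

**Lemma 2.** *Let $\phi_j$ be a measurable function of $(Z_j(t))_{t\le\tau}$ with $|\phi_j|\le c_j$, and let $\Phi=\sum_j\phi_j$. For either estimator,*
$$\mathbb P(|\Phi-\mathbb E\Phi|\ge z)\le2\exp\Big(-\frac{\gamma^2z^2}{8\sum_jc_j^2}\Big).$$

*Proof.* Reveal $O_n,O_{n-1},\dots,O_1$ in that order. The variable $\phi_j$ does not depend on $O_s$ for $s<j$. For $s>j$, changing $O_s$ can change $\phi_j$ only if none of $Y_{j+1},\dots,Y_{s-1}$ exceeds $\tau$. That event is independent of $O_s,\dots,O_n$ and has probability at most $(1-\gamma)^{s-j-1}$.

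So, as $O_s$ varies, $\mathbb E[\Phi\mid O_s,\dots,O_n]$ stays in an interval of length at most
$$e_s=2c_s+2\sum_{j<s}(1-\gamma)^{s-j-1}c_j .$$
Young's inequality gives $\sum_se_s^2\le16\gamma^{-2}\sum_jc_j^2$. The martingale form of Hoeffding's inequality [6] bounds the probability by $2\exp(-2z^2/\sum_se_s^2)$. ∎

**Lemma 3.** *Fix $m$, a sign, and $a\le b$ with $L=b-a+1$. For $z\ge0$, with probability at least $1-4e^{-z^2}$, every monotone sequence of the type given for that sign in Lemma 1 satisfies*
$$\Big|\sum_{j=a}^b\big(Z^\pm_{m,j}(k_j)-\mathbb EZ^\pm_{m,j}(k_j)\big)\Big|\lesssim\sqrt L\,\big(\sqrt{1+\log K}+z\big).$$

*Proof.* Let $W_k$ be the centred sum divided by $\sqrt L$. For integers $v\le v'$, the average $Z^\pm_{m,j}(v')$ gives weight $v/v'$ to $Z^\pm_{m,j}(v)$. By (6),
$$|Z^\pm_{m,j}(v')-Z^\pm_{m,j}(v)|\le\frac2\gamma\Big(1-\frac v{v'}\Big)\le\frac2\gamma\min\{1,\log v'-\log v\}.$$
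Define the metric
$$\operatorname{dist}(k,k')^2=\frac1L\sum_{j=a}^b\min\{1,|\log k_j-\log k_j'|\}^2,$$
whose diameter is at most one. By Lemma 2,
$$\mathbb P(|W_k-W_{k'}|\ge y)\le2\exp\{-y^2/(\sigma^2\operatorname{dist}(k,k')^2)\},\qquad \sigma^2=32/\gamma^4 .$$
Under this increment condition, Dudley's inequality [21, Theorem 8.1.6] states that, with probability at least $1-2e^{-z^2}$,
$$\max_{k,k'}|W_k-W_{k'}|\le A\sigma\Big(\int_0^1\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon+z\Big).$$
Here $A$ is an absolute constant and $\mathcal N(\epsilon)$ is the covering number.

To bound $\mathcal N$, let $\lambda=1+\log K$, $\epsilon\in(0,1]$, $P=\lceil\lambda/\epsilon\rceil$ and $Q=\lceil\lambda/\epsilon^2\rceil$. Split $\{a,\dots,b\}$ into at most $Q$ consecutive blocks of size at most $\lceil L/Q\rceil$. Let $\tilde k_j$ be the value of $k$ at the first index of the block containing $j$. The monotone sequence $\log k_j$ has total variation at most $\lambda$, so
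$$\operatorname{dist}(k,\tilde k)^2\le\frac1L\sum_j|\log k_j-\log\tilde k_j|\le\frac{(\lceil L/Q\rceil-1)\lambda}{L}\le\epsilon^2 .$$
Label $k$ by the values of $\lfloor\epsilon^{-1}\log\tilde k_j\rfloor$ on the blocks. Two sequences with the same label are within distance $3\epsilon$. A label is a monotone sequence of at most $Q$ elements of $\{0,\dots,P\}$, with length and direction fixed in advance. Hence
$$\log\mathcal N(3\epsilon)\le\log\binom{P+Q}{P}\le\frac{2\lambda}\epsilon\log\frac{3e}\epsilon .$$
The entropy integral is therefore $O(\sqrt\lambda)$. Finally, Lemma 2 gives $|W_k|\lesssim z$ for the sequence $k\equiv1$, with probability at least $1-2e^{-z^2}$. ∎

#### A.2.3 Interval inequalities

**Lemma 4.** *With probability at least $1-\eta/2$, for all $t\in\mathcal T$ and all $a\le b$, with $L=b-a+1$,*
$$\hat f(t,R_b)-\frac1L\sum_{j=a}^b\big(S_j(t)+\beta_j\big)\lesssim\sqrt{\ell/L}\qquad\text{if $b$ is a right end at $t$},\tag{9}$$
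$$\frac1L\sum_{j=a}^b\big(S_j(t)-\beta_j\big)-\hat f(t,R_a)\lesssim\sqrt{\ell/L}\qquad\text{if $a$ is a left end at $t$}.\tag{10}$$
*For RL-ISR with $\widehat G\equiv1$, this holds for all $t\le\tau$ with $\ell=\log(n/\eta)$.*

*Proof.* Apply Lemma 3 with $z^2=\log(16Kn^2/\eta)$ to each of the at most $2Kn^2$ choices of $m$, sign, $a$ and $b$. Since $S_j$ is non-increasing in time, for every $k$,
$$\mathbb EZ^+_{m,j}(k)\le S_j(t_m)+\beta_j,\qquad \mathbb EZ^-_{m,j}(k)\ge S_j(t_m)-\beta_j .$$
Lemma 1 now gives (9) and (10). The excluded cases $f_{m,b}=0$ and $f_{m,a}=1$ are trivial.

Now let $\widehat G\equiv1$. The fit at $t$ solves (2) for the grid $\{t\}$, so Lemma 1 applies with all $k_j=1$. It suffices to bound $\sum_{j=a}^b(Z_j(t)-\mathbb EZ_j(t))$ uniformly in $t$.

The function $F(t)=\sum_{j=a}^b\mathbb EZ_j(t)$ is non-increasing and right-continuous, with values in $[0,n]$. Choose $0=u_0<\dots<u_M=\tau$, with $M\le n+1$, such that $F(u_{s-1})-F(u_s-)\le1$ for each $s$. Apply Lemma 2 to the sums of $Z_j(u_s)$ and of $Z_j(u_s-)$, with a union bound over $s$, $a$ and $b$. Each $Z_j$ is monotone, so the deviation at every $t$ is $\lesssim\sqrt{L\ell}+1$. ∎

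We now treat the covariates as random. Write $|J|$ for the length of an interval and $P_n(J)=n^{-1}\#\{j:R_j\in J\}$. The next lemma is standard; a similar statement appears in [16].

**Lemma 5.** *With probability at least $1-\eta/2$, for every interval $J\subset[0,1]$ and every $g\in\{1\}\cup\{S_0(t\mid\cdot):t\le\tau\}$,*
$$\Big|\frac1n\sum_{j:R_j\in J}g(X_j)-\mathbb E\,g(X)\mathbf 1[R\in J]\Big|\lesssim\sqrt{\frac{|J|\log(n/\eta)}n}+\frac{\log(n/\eta)}n .$$

*Proof.* Choose points $u_s$ as in the last proof, for $F(t)=n\,\mathbb P(T>t)$. Consider the $O(n^3)$ products of one of the functions $1$, $S_0(u_s\mid\cdot)$, $S_0(u_s-\mid\cdot)$ with the indicator that $R$ lies in an interval with endpoints in $\{0,1/n,\dots,1\}$. Each product takes values in $[0,1]$ and has variance at most the length of its interval. Bernstein's inequality and a union bound give the claim for all of them.

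Every other $g(X)\mathbf 1[R\in J]$ lies between two such products, allowing an empty interval. Their means differ by at most $3/n$, and their intervals have length at most $|J|+2/n$. ∎

On this event, for $\kappa$ large enough and every interval $J$,
$$P_n(J)\lesssim|J|+\ell/n,\qquad\text{and}\qquad P_n(J)\ge|J|/2\ \text{ if }|J|\ge h_0 .\tag{11}$$

#### A.2.4 Uniform convergence

Work on the events of Lemmas 4 and 5.

**Part (a).** Let $r\in[h,1-h]$. By (11), the interval $[r-h,r]$ contains risks $R_a,\dots,R_i$ with $i-a+1\ge nh/2$. Let $b\ge i$ be the last index with $\hat f(t,R_b)=\hat f(t,R_i)$. Then $b$ is a right end and $\hat f(t,r)\le\hat f(t,R_b)$.

By A2, $S_j(t)\le\theta(t,r-h)$ for all $j\ge a$. So (9) gives the upper bound once $\kappa$ is large enough. The lower bound follows in the same way from $[r,r+h]$ and (10).

**Part (b).** By (11), consecutive risks differ by less than $h_0$. By A2, $d_j\le\omega(h_0)$ for $j<n$. Theorem 1 then gives
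$$\beta_i\lesssim\omega(h_0)+(1-\gamma)^{n-i},\qquad\text{so}\qquad B(h)\lesssim\omega(h_0)+\frac1{nh}.$$
The last term is at most $\sqrt{\ell/(nh)}$, and is absorbed in $\Delta(h)$ by enlarging $\kappa$. The displayed bound follows because $\omega(h_0)\le\omega(h)$.

**Part (c).** Fix $h$ and put $e=\omega(h)+\Delta(h)$. Applying (b) with $r=h'$ at every scale $h'$ gives $f^+(t)\le\theta(t,0)+\kappa\omega(h_0)$. Applying it at scale $h$ gives
$$f^+(t)\ge\theta(t,2h)-2\Delta(h)-\kappa\omega(h_0).$$
Hence $|f^+(t)-\theta(t,0)|\lesssim e$. Likewise, $|f^-(t)-\theta(t,1)|\lesssim e$.

So $\tilde f(t,\cdot)$ is within $O(e)$ of $g$, the truncation of $\hat f(t,\cdot)$ to $[\theta(t,1),\theta(t,0)]$. On $[h,1-h]$, this truncation does not increase the error, which is $O(e)$ by (b). For $r<h$,
$$\theta(t,0)\ge g(r)\ge g(h)\ge\theta(t,0)-O(e),$$
while $0\le\theta(t,0)-\theta(t,r)\le\omega(h)$. The case $r>1-h$ is symmetric.

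When $\widehat G\equiv1$, Lemmas 4 and 5 hold for all $t\le\tau$ with $\ell=\log(n/\eta)$, and so does the argument above. ∎

### A.3 Proof of Theorem 3

We may assume $\ell\le n$, since otherwise the bounds are trivial. Work on the events of Lemmas 4 and 5. Fix $t$, and write $f=\hat f_t$ and $\theta=\theta(t,\cdot)$. For an interval $J$, put
$$\mu(J)=\frac1n\sum_{j:R_j\in J}\beta_j,\qquad E(J)=\mu(J)+\sqrt{|J|\ell/n}+\ell/n .$$

**Step 1: Level sets.** For $c\in[0,1]$, the set $A_c=\{r:f(r)\ge c\}$ is an initial segment of $[0,1]$. We claim that every initial segment $A$ satisfies
$$\int_{A_c\setminus A}(c-\theta)\lesssim E(A_c\setminus A),\qquad \int_{A\setminus A_c}(\theta-c)\lesssim E(A\setminus A_c).\tag{12}$$
Let $J=A_c\setminus A$. If $J$ contains observed risks, they form a run $R_a,\dots,R_b$, where $b$ is the last index with $f(R_b)\ge c$. This index is a right end, so (9) gives
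$$\frac1n\sum_{j:R_j\in J}\big(c-S_j(t)\big)\lesssim\mu(J)+\sqrt{P_n(J)\ell/n}.$$
This is also true if $J$ contains no observed risk. Now apply (11), and Lemma 5 with $g=1$ and $g=S_0(t\mid\cdot)$, noting that $\mathbb E\,S_0(t\mid X)\mathbf 1[R\in J]=\int_J\theta$. This proves the first inequality. For the second, the first observed risk in $A\setminus A_c$ is a left end, and we use (10).

**Step 2: Excess Brier score.** Let $\mathcal E=\mathrm{BS}_t(f)-\mathrm{BS}_t(\theta_t^*)$ and $x=\|f-\theta_t^*\|_{L_2}$. Since $\theta_t^*$ is a projection onto a convex set containing $f$, we have $x^2\le\mathcal E$.

Let $A_c^*=\{r:\theta_t^*(r)\ge c\}$. Initial segments are nested, so the symmetric difference $J_c$ of $A_c$ and $A_c^*$ is an interval. Both $f$ and $\theta_t^*$ take values in $[0,1]$, so
$$(f-\theta)^2-(\theta_t^*-\theta)^2=2\int_0^1(c-\theta)\big(\mathbf 1_{A_c}-\mathbf 1_{A_c^*}\big)\,dc .$$
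Integrating over $r$ and using (12) gives $\mathcal E\lesssim\int_0^1E(J_c)\,dc$.

We have $\int_0^1|J_c|\,dc=\|f-\theta_t^*\|_{L_1}\le x$. With $v_j=|f(R_j)-\theta_t^*(R_j)|$, we also have
$$\int_0^1\mu(J_c)\,dc=\frac1n\sum_j\beta_jv_j\le\|\beta\|_n\|v\|_n .$$
By (11),
$$\|v\|_n^2=\int_0^1\!\!\int_0^1P_n(J_c\cap J_{c'})\,dc\,dc'\lesssim\int_0^1\!\!\int_0^1|J_c\cap J_{c'}|\,dc\,dc'+\frac\ell n=x^2+\frac\ell n .$$
Combining these bounds with Jensen's inequality and $x\le\sqrt{\mathcal E}$,
$$\mathcal E\lesssim\|\beta\|_n\big(\sqrt{\mathcal E}+\sqrt{\ell/n}\big)+\mathcal E^{1/4}\sqrt{\ell/n}+\ell/n .$$
Solving for $\mathcal E$ gives $\mathcal E\lesssim\|\beta\|_n^2+(\ell/n)^{2/3}$.

**Step 3: Calibration.** For $k=0,\dots,N$, the rounded forecast equals $k/N$ on the interval $I_k=A_{k/N}\setminus A_{(k+1)/N}$, where $A_c$ is empty for $c>1$. Let $y_k=\int_{I_k}(\theta-k/N)$, so that
$$\mathrm{Cal}_t(\bar f_t)^2=\sum_{k:|I_k|>0}\frac{y_k^2}{|I_k|}.$$
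Use the first inequality in (12) with $c=k/N$ and $A=A_{(k+1)/N}$. For $k<N$, use the second with $c=(k+1)/N$ and $A=A_{k/N}$; for $k=N$, note that $y_N\le0$. This gives
$$|y_k|\lesssim|I_k|/N+E(I_k).$$

If $|I_k|\le\ell/n$, the $k$th term of the sum is at most $|I_k|\le\ell/n$. Otherwise, Cauchy–Schwarz and (11) give $\mu(I_k)^2\lesssim|I_k|\,n^{-1}\sum_{j:R_j\in I_k}\beta_j^2$, and so
$$\frac{y_k^2}{|I_k|}\lesssim\frac{|I_k|}{N^2}+\frac1n\sum_{j:R_j\in I_k}\beta_j^2+\frac\ell n .$$
Summing over $k$,
$$\mathrm{Cal}_t(\bar f_t)^2\lesssim N^{-2}+\|\beta\|_n^2+N\ell/n\lesssim(\ell/n)^{2/3}+\|\beta\|_n^2 .\qquad∎$$

### A.4 Proof of Theorem 4

We use the following form of [19, Theorem 2.5]. Suppose that $\theta_0,\dots,\theta_M$ are pairwise at distance at least $\epsilon$, and that the laws of the data satisfy $\mathrm{KL}(P_k\|P_0)\le\frac1{10}\log M$ for all $k$. If $M$ is large enough, then every estimator has error at least $\epsilon/2$ with probability at least $1/2$ under some $P_k$.

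Let $X=R$ be uniform and $C=3\tau$. Let $T=2\tau$ with probability $\theta_k(R)$, and $T=t$ otherwise. For a small constant $c_0$, set
$$h=c_0(\log n/n)^{1/(2\alpha+1)},\qquad\epsilon=Hh^\alpha,\qquad M=\lfloor h^{-\alpha/2}\rfloor,\qquad x_j=\frac14+\frac{j-1}{2M}.$$
With $\varphi(z)=\min\{1,\max\{z,0\}\}$, define
$$\theta_0(r)=\frac34-\epsilon\sum_{j=1}^M\varphi\Big(\frac{r-x_j}h\Big).$$
Obtain $\theta_k$ from $\theta_0$ by moving the $k$th ramp to the right by $h$. Since $M\epsilon\to0$ and $Mh\to0$, for large $n$ all these functions are non-increasing with values in $[1/2,3/4]$, and their ramps are at least $1/(4M)$ apart. So A1, A2, S1 and S2 hold.

An interval of length $d<1/(4M)$ meets at most one ramp, and the change over it is at most $\epsilon\min\{1,d/h\}\le Hd^\alpha$. An interval of length $d\ge1/(4M)$ meets at most $12Md$ ramps, and the change is at most $12M\epsilon d\le Hd^\alpha$ for large $n$. Thus the Hölder condition holds.

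The differences $\theta_k-\theta_0$ have height $\epsilon$ and disjoint supports of length $2h$ inside $[1/4,3/4]$. The functions are therefore pairwise at uniform distance $\epsilon$ on that interval. The divergence between Bernoulli laws with means $p$ and $q$ is at most $(p-q)^2/(q(1-q))$, so
$$\mathrm{KL}(P_k\|P_0)\le\tfrac{32}3\,nh\epsilon^2=\tfrac{32}3H^2c_0^{2\alpha+1}\log n .$$
Since $\log M\sim\frac{\alpha}{2(2\alpha+1)}\log n$, this is at most $\frac1{10}\log M$ when $c_0$ is small and $n$ is large. The theorem follows with $c=Hc_0^\alpha/2$. ∎
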